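# Annealing the Number of Local Steps in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated algorithms are usually tuned by searching for the best number of local steps. We ask whether any single number can be optimal, and show that none can. On least-squares problems with condition number $\kappa$, DP-FedAvg with a fixed step size and a fixed number of local steps loses a factor $\sqrt\kappa$ in accuracy, whatever its clipping thresholds and number of rounds. So does DP-ScaffNew with its recommended tuning. Halving the number of local steps and the noise variance after each round removes the loss. When client Hessians are close, this method attains the minimax rate of client-level local privacy with no factor of $\kappa$, and it needs only the smallest possible number of clients, up to a constant. It uses $\Theta(\ln\kappa)$ rounds, which is optimal among DP-FedAvg schedules. For general smooth convex losses with similar values, the same schedule has only logarithmic dependence on the conditioning. No result assumes that clipping is inactive.

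## 1 Introduction

The prediction error of non-private least squares does not depend on the conditioning of the features. Private training usually loses this property, because clipping and noise treat all directions alike. We show that local computation can restore it.

**Federated learning.** In federated learning (FL), each client takes several gradient steps on its own loss and a server averages the updates (McMahan et al. 2018). The number $\tau$ of local steps is normally viewed as a trade-off between communication and client drift.

**Differential privacy.** To obtain differential privacy (DP) against the server, each client clips its update and adds Gaussian noise. All rounds draw on one privacy budget.

**Privacy-and-utility trade-off.** Hou et al. (2023) seek the numbers of local steps and rounds that use this budget best. Assuming that clipping never acts, they minimize an upper bound for DP-ScaffNew and obtain $\sqrt\kappa$ expected local steps. Their experiments show an interior optimum for DP-FedAvg as well. They keep $\tau$, or its distribution, constant during training. *How much does that restriction cost?*

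A quadratic example suggests the answer. Along an eigenvalue $\lambda$, a client taking $\tau$ steps of size $\eta$ covers a fraction of about $\min(1,\eta\tau\lambda)$ of the way to its own minimizer. Sampling error scatters the client minimizers in proportion to $\lambda^{-1/2}$. The update is therefore dominated by eigenvalues near $1/(\eta\tau)$, and the budget is spent on that band. To cover the whole spectrum, $\tau$ must vary.

**Contributions.** Let $N$ be the number of clients, $d$ the dimension, $\rho$ the privacy budget, and $\Gamma$ the scale of the excess loss of a single client's model.

- We introduce annealed DP-FedAvg. For smooth convex losses, it reaches excess loss $\Gamma$ once $N\rho\gtrsim d$, each up to one logarithm (Theorem 1). For least squares with close Hessians, it reaches risk $O(\Gamma d/(N\rho))$ once $N\rho\gtrsim d\ln\kappa$ (Theorem 2).
- DP-FedAvg with $k$ distinct values of $\eta\tau$ loses a factor $\kappa^{1/(2k)}$, however its transcript is processed. DP-ScaffNew, tuned as by Hou et al., loses $\sqrt\kappa$ (Theorem 3).
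- No interactive private protocol improves our least-squares rate or the threshold $d\ln\kappa$ (Theorem 4).

**Notations.** We write $\|x\|_A^2=x^\top Ax$ and $\kappa=L/\mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. In each statement, $K_1$ and then $K_2$ are fixed, sufficiently large absolute constants.

### Related Work

**Federated learning.** ScaffNew is due to Mishchenko et al. (2022). Charles and Konečný (2021) describe how local steps reshape the spectrum of a quadratic. Wang and Joshi (2019) decrease $\tau$ to save running time, and Ling et al. (2023) adapt it in private training. Das et al. (2021) analyze clipped DP-FedAvg with heterogeneity measured by function values. We know of no earlier separation in private accuracy between varying and constant $\tau$.

**Differential privacy.** For $G$-Lipschitz, $\mu$-strongly convex losses, the locally private rate is $G^2d/(\mu N\rho)$ (see Acharya et al. 2021). In our least-squares model, $G^2$ can equal $L\Gamma$ even at the solution, so this rate is $\kappa$ times ours. The record-level bounds of Auddy et al. (2026) depend polynomially on $1/\mu$. The private preconditioner of Koskela et al. (2026) saves rounds, with essentially the privacy-utility bound of private gradient descent. Condition-free estimation is known with a trusted curator, who can shape the noise using the pooled data (Brown et al. 2021, 2024). Here the server is untrusted, the noise is isotropic, and no matrix is estimated.

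Our proofs borrow several ideas. Letting each phase remove the noise of the previous one comes from the localization method of Feldman, Koren, and Talwar (2020). Charging clients for their realized update norms follows Feldman and Zrnic (2021). The Fisher-information argument for Theorem 4 follows Barnes, Chen, and Özgür (2020). Part (i) of that theorem is a version of a known bound (Duchi and Rogers 2019), included for completeness.

## 2 DP Federated Learning Algorithm

The clients hold convex, $L$-smooth functions $f_i$ and wish to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

**Local differential privacy.** A protocol produces a public transcript. Each client message may depend on earlier messages, on that client's function, and on its private randomness. The output is computed from the transcript.

**Definition 1** (Bun and Steinke 2016). A protocol is *$\rho$-private* if $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$, whenever $P,P'$ are transcript laws on inputs that differ in one client's function. Here $D_\alpha$ is the Rényi divergence.

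This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Thus $\rho$ plays the role of $\epsilon^2/\ln(1/\delta)$ in Hou et al. (2023).

**DP-FedAvg.** In round $t$, client $i$ takes $\tau_t$ gradient steps of size $\eta_t$ from $x_t$ and reaches $y_t^i$. With $m_t^i=y_t^i-x_t$, it sends
$$\min(1,C_t/\|m_t^i\|)\,m_t^i+\mathcal N(0,\sigma_t^2I).$$
The server adds the average message to $x_t$. The method is $\rho$-private if $\sum_t2C_t^2/\sigma_t^2\le\rho$.

**DP-ScaffNew.** Client $i$ takes steps $y\leftarrow y-\eta(\nabla f_i(y)-h^i)$, starting with $h^i=0$. After each of $T$ steps, a shared coin triggers communication with probability $p$. The client then clips $y-(\eta/p)h^i-x$ at level $C$, where $x$ is the last global model, and adds noise of variance $\sigma^2$. The server adds the average message to $x$ to obtain $x^+$. The client sets $h^i\leftarrow h^i+(p/\eta)(x^+-y)$ and restarts from $x^+$.

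**Annealed DP-FedAvg.** Our method decreases $\tau_t$ geometrically and keeps $\sigma_t^2$ proportional to $\tau_t$. It clips against a running total, so each client can spend its budget at the scales where it needs it.

> **Algorithm 1: Annealed DP-FedAvg**
>
> **Input:** $x_0$, rounds $T$, integer $q\ge2$, scale $B>0$, step size $\eta=1/L$.
>
> For $t=0,\dots,T-1$:
> 1. Set $\tau_t=q^{T-1-t}$ and $\sigma_t^2=4B\eta\tau_t/\rho$.
> 2. Each client $i$ takes $\tau_t$ gradient steps from $x_t$, reaches $y_t^i$, and sets $m_t^i=y_t^i-x_t$.
> 3. It computes $S_t^i=\sum_{s\le t}\|m_s^i\|^2/\sigma_s^2$ and $c_t^i=\min(1,\rho/(4S_t^i))$.
> 4. It sends $\Delta_t^i=c_t^im_t^i+\mathcal N(0,\sigma_t^2I)$.
> 5. The server sets $x_{t+1}=x_t+\frac1N\sum_i\Delta_t^i$.
>
> **Return** $x_T$.

We state privacy first and utility second. The proofs are in the appendix.

**Lemma 1** (Privacy). *For any deterministic schedule $(\eta_t,\tau_t,\sigma_t)$, DP-FedAvg with the clipping rule of steps 3 and 4 is $\rho$-private.*

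**Assumption 1** (Similar values). The function $f$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le D$. After adding a constant to each $f_i$, we have $|f_i-f|\le\Gamma$ on $\{x:f(x)\le f(x^\star)+4T\Gamma\}$.

For randomly split data, $\Gamma$ is a uniform-convergence error. It is unchanged by linear reparametrization.

**Theorem 1** (Utility for convex losses). *Under Assumption 1, let $q=2$, $2^{T-1}\ge LD^2/\Gamma$ and $B=212\,T\Gamma$. If $N\rho\ge K_2dT$, then*
$$\mathbf E f(x_T)-f(x^\star)\lesssim T\Gamma.$$

Thus $L$ and $D$ enter only through $T\asymp\ln(2+LD^2/\Gamma)$. In this generality, going far below $\Gamma$ requires $N\rho>d^2$, by Theorem 4(iii). Least squares allows much more.

**Assumption 2** (Least squares). We have $f_i(x)=\frac12\|x-\theta_i\|_{A_i}^2$. The matrices are deterministic and satisfy $0\prec A,A_i\preceq LI$ and $A/b\preceq A_i\preceq bA$. The vectors $\theta_i$ are independent with mean $\theta$, and
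$$\|\theta_i-\theta\|_A^2\le\Gamma,\qquad\|x_0-\theta\|\le D.$$
The *risk* of an output $\hat x$ is $\mathbf E\|\hat x-\theta\|_A^2$. The algorithm is not given $A$.

**Theorem 2** (Utility for least squares). *Under Assumption 2, let $\tau_0\ge LD^2/\Gamma$.*

*(i) If $q=2$, $b\le1+T^{-1/2}$, $B=K_1\Gamma$ and $N\rho\ge K_2dT$, then*
$$\mathbf E\|x_T-\theta\|_A^2\lesssim\frac{LD^2}{\tau_0}+\frac\Gamma N+\frac{\Gamma d}{N\rho}.$$

*(ii) For any $b,q\ge2$, if $B=b^{K_1T}\Gamma$ and $N\rho\ge b^{K_2T}q^2d$, then*
$$\mathbf E\|x_T-\theta\|_A^2\le b^{K_2T}\Big(\frac{LD^2}{\tau_0}+\frac\Gamma N+\frac{q\Gamma d}{N\rho}\Big).$$

The three terms come from initialization, sampling and privacy. In (i), the privacy term contains neither $\kappa$ nor $T$.

**Optimal values of $\tau_t$ and $T$.** Balancing the first and third terms gives the schedule.

**Corollary 1.** *Under Assumption 2, let $\rho\le1$, $LD^2\ge\Gamma$, $N\rho\ge2d$ and $H=LD^2N\rho/(\Gamma d)$. Take $q=2$, $B=K_1\Gamma$ and $T=1+\lceil\log_2H\rceil$. If $b\le1+T^{-1/2}$ and $N\rho\ge K_2dT$, then*
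$$\mathbf E\|x_T-\theta\|_A^2\lesssim\frac{\Gamma d}{N\rho}.$$
*For any constant $b\ge2$, another choice of $q,T,B$ gives risk $e^{O(\sqrt{\ln H})}\,\Gamma d/(N\rho)$ once $N\rho\ge e^{O(\sqrt{\ln H})}d$.*

With $q=2$, each client takes fewer than $4H$ gradient steps in total. This is the usual iteration bound of gradient descent for smooth convex problems at this accuracy.

As an example, suppose each client has $n$ samples from a linear model with features $\mathcal N(0,A)$, where $0\prec A\preceq LI/2$, and independent noise $\mathcal N(0,\varsigma^2)$. Let $n\ge K_2T(d+\ln N)$. By standard Gaussian concentration, with probability at least $1-1/N$ all clients satisfy the required bounds with $\Gamma\asymp\varsigma^2(d+\ln N)/n$. Conditioning on the features and on these per-client bounds keeps the local estimators independent and symmetric about $\theta$. The conditional prediction error is therefore
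$$O\big(\varsigma^2d(d+\ln N)/(nN\rho)\big),$$
however small the eigenvalues of $A$ are.

## 3 Optimality

In this section $\rho\le1$, $d\ge27$ and $\kappa\ge81$. A *common-Hessian instance* satisfies Assumption 2 with $A_i=A$ and $\mu I\preceq A\preceq LI$.

**Theorem 3** (Cost of a fixed number of local steps).

*(i) Run DP-FedAvg with any deterministic schedule in which $0<\eta_t\le1/L$ and $\eta_t\tau_t$ takes at most $k$ values. Use either standard clipping with $\sum_t2C_t^2/\sigma_t^2\le\rho$, or the clipping rule of Algorithm 1. Every estimator computed from the transcript has, on some common-Hessian instance, risk*
$$\gtrsim\min\Big(\kappa^{1/(2k)}\frac{\Gamma d}{N\rho},\ \mu D^2\Big).$$

*(ii) The same bound with $k=1$ holds for DP-ScaffNew with $\eta=1/L$, $p=\kappa^{-1/2}$, any $C$ and $T$, and $\sigma^2\ge2C^2pT/\rho$.*

For constant $\tau\le\kappa$ and $\eta=1/L$, the proof gives the factor $\max(\tau,\kappa/\tau)$ in place of $\sqrt\kappa$. Both too few and too many local steps are penalized, even though all clients have the same Hessian.

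**Theorem 4** (Limits of all protocols). *The following hold for every $\rho$-private protocol.*

*(i) Some common-Hessian instance has risk $\gtrsim\min(\Gamma d/(N\rho),\mu D^2)$.*

*(ii) Let $D^2=\Gamma/\mu$. If the risk is at most $\Gamma/8$ on every common-Hessian instance with $\|x_0-\theta\|_A^2\le\Gamma$, then $N\rho\gtrsim d\ln\kappa$.*

*(iii) Let $T\ge1$, $L=10T\Gamma$, $D=2\sqrt d$ and $K_2d\le N\rho\le d^2$. Some instance of Assumption 1 has expected excess loss $\gtrsim\Gamma$.*

To compare the bounds, take $D^2=\Gamma/\mu$, $N\rho\le d\kappa$ and $\kappa$ large. Annealing attains the minimax risk as soon as $N\rho\gtrsim d\ln\kappa$, which is also necessary. A fixed tuning has risk $\gtrsim\Gamma$ until $N\rho$ reaches $d\sqrt\kappa$, and it loses a factor $\sqrt\kappa$ afterwards. Finally, a constant-factor loss in Theorem 3 requires $k\gtrsim\ln\kappa$. The optimal number of DP-FedAvg rounds in this range is therefore $\Theta(\ln\kappa)$.

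## 4 Conclusion

The number of local steps determines which part of the spectrum receives the privacy budget. A constant choice costs $\sqrt\kappa$, whereas a geometric schedule is minimax optimal for least squares with close Hessians.

Some gaps remain. The convex bound is tight only up to the factor $T$, in the regime of Theorem 4(iii). Hessians that differ by a large constant factor incur a subpolynomial loss in our bound. The DP-ScaffNew lower bound covers only its recommended $\eta$ and $p$. We also assume exact gradients and known $L,D,\Gamma$, and we report no experiments.

## Appendix: Proofs

Write $w_t=\eta_t\tau_t$. If $\ell_t\ge0$ have partial sums $\Lambda_t=\sum_{s\le t}\ell_s$ and $r>0$, then
$$\sum_t\ell_t\min(1,r/\Lambda_t)^2\le\int_0^\infty\min(1,r/s)^2\,ds=2r.\tag{2}$$

### A.1 Proof of Lemma 1

Fix a transcript. It determines the clipped updates $u_t$ and $u_t'$ of the changed client under its two functions. By (2), both $\sum_t\|u_t\|^2/\sigma_t^2$ and $\sum_t\|u_t'\|^2/\sigma_t^2$ are at most $\rho/2$. Hence $\sum_t\|u_t-u_t'\|^2/\sigma_t^2\le2\rho$.

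Completing the square shows that the transcript densities satisfy
$$P^\alpha(P')^{1-\alpha}=\tilde P\exp\Big(\frac{\alpha(\alpha-1)}2\sum_t\frac{\|u_t-u_t'\|^2}{\sigma_t^2}\Big),$$
where $\tilde P$ is the density obtained when this client's messages have means $\alpha u_t+(1-\alpha)u_t'$. Integrating gives $D_\alpha\le\alpha\rho$. ∎

### A.2 Accounting for Clipping

Let $\xi_t$ be the average noise in round $t$ of Algorithm 1, and put
$$\Xi=\sum_{t<T}\frac{\|\xi_t\|^2}{w_t}=\frac{4B}{N\rho}\chi,\qquad\chi\sim\chi^2_{dT}.$$
The *free run* uses the same noise but sets every $c_t^i=1$. By induction on $t$, it coincides with the true run whenever it satisfies
$$\sum_{t<T}\|m_t^i\|^2/w_t\le B\quad\text{for every }i.\tag{3}$$
We will prove (3) when $\Xi$ is small. The next lemma handles the remaining event.

**Lemma 2.** *Suppose $\|x_0-z\|^2\le Bw_0$, $0<a\le B$ and $N\rho\ge32(B/a)(dT+\ln\tau_0)$. Then the true run satisfies*
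$$\mathbf E\big[L\|x_T-z\|^2\,1\{\Xi>a\}\big]\lesssim\frac{B^2}{aN\rho}.$$

*Proof.* By (2), $\sum_t\|c_t^im_t^i\|^2/w_t\le2B$. Since $\sum_tw_t\le2w_0$, Cauchy–Schwarz gives
$$\|x_T-x_0\|\le\sqrt{2w_0}\,(\sqrt{2B}+\sqrt\Xi).$$
On $\{\Xi>a\}$ we therefore have $L\|x_T-z\|^2\lesssim\tau_0(B/a)\Xi$. Moreover,
$$\mathbf E[\chi1\{\chi>u\}]\le8e^{-u/8}\,\mathbf Ee^{\chi/4}=8e^{-u/8}2^{dT/2}.$$
For $u=aN\rho/(4B)$, the right side is at most $8/\tau_0$. ∎

### A.3 Proof of Theorem 1

Normalize $f(x^\star)=0$, let $\mathcal S=\{f\le4T\Gamma\}$, and consider the free run on the event $\Xi\le T\Gamma/2$.

A gradient step $y\mapsto y^+$ does not increase $f_i$, and it satisfies $2\eta(f_i(y^+)-f_i(v))\le\|y-v\|^2-\|y^+-v\|^2$ for every $v$. Summing over a round gives
$$f_i(y_t^i)+\frac{\|y_t^i-v\|^2}{2w_t}\le f_i(v)+\frac{\|x_t-v\|^2}{2w_t}.\tag{4}$$
Set $z_0=x^\star$, $z_{t+1}=\frac1N\sum_iy_t^i$, $w_T=\eta/2$, and
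$$\nu_t=\frac{\|x_t-z_t\|^2}{2w_t},\qquad a_t^i=\frac{\|y_t^i-z_t\|^2}{w_t}.$$
Then $\nu_0\le\Gamma/2$ and $\nu_{t+1}=\|\xi_t\|^2/w_t$, so $\sum_{t\le T}\nu_t\le T\Gamma$.

**The averages stay nearly optimal.** We show by induction that $f(z_t)\le2t\Gamma+\sum_{s<t}\nu_s$. By (4) with $v=z_t$ and convexity, $f_i\le f(z_t)+\Gamma+\nu_t$ on the segment $[z_t,y_t^i]$. Every point of this segment that lies in $\mathcal S$ thus has $f\le f(z_t)+2\Gamma+\nu_t\le3T\Gamma$. By continuity, the segment cannot leave $\mathcal S$. Now (4) gives
$$f(y_t^i)\le f(z_t)+2\Gamma+\nu_t-a_t^i/2.\tag{5}$$
Averaging over $i$ and using convexity completes the induction.

**Clipping does not act.** Fix $i$ and let $v=(z_t+y_t^i)/2\in\mathcal S$. By (5) and Young's inequality,
$$f(v)\le f(z_t)+\Gamma+\frac{\nu_t}2-\frac{a_t^i}4,\qquad\frac{\|x_t-v\|^2}{2w_t}\le3\nu_t+\frac{3a_t^i}{16}.$$
Apply (4) to every client with this same $v$, and average:
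$$f(z_{t+1})\le f(z_t)+3\Gamma+\tfrac72\nu_t-a_t^i/16.$$
Telescoping yields $\sum_ta_t^i\le104\,T\Gamma$. Since $\|m_t^i\|^2/w_t\le2a_t^i+4\nu_t$, condition (3) holds.

**The output.** Smoothness gives $f(x_T)\le2f(z_T)+L\|\xi_{T-1}\|^2\le7T\Gamma$. On the complementary event, use $f(x_T)\le\frac L2\|x_T-x^\star\|^2$ and Lemma 2 with $a=T\Gamma/2$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Translate so that $\theta=0$. Define
$$Q_{i,t}=(I-\eta A_i)^{\tau_t},\qquad\bar Q_t=\frac1N\sum_iQ_{i,t},\qquad v_t=\frac1N\sum_i(I-Q_{i,t})\theta_i.$$
The free run satisfies
$$m_t^i=(I-Q_{i,t})(\theta_i-x_t),\qquad x_{t+1}=\bar Q_tx_t+v_t+\xi_t.\tag{6}$$

**Part (i).** Put $Q_t=(I-\eta A)^{\tau_t}$ and $w_T=\eta/2$. We measure the error in the changing norm
$$|u|_t=\|u\|_{J_t},\qquad J_t=A(I+w_tA)^{-1}.$$
Note that $|x_0|_0^2\le D^2/w_0\le\Gamma$ and $J_T\succeq\frac23A$.

*Step 1: three estimates.* For all vectors $e,u$,
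$$|Q_te+u|_{t+1}^2+w_t\|J_te\|^2\le|e|_t^2+2\|u\|^2/w_t,\tag{7}$$
$$\|(I-Q_t)u\|^2/w_t\le4w_t\|J_tu\|^2,\qquad\sum_{t<T}w_tJ_t^2\preceq2A,\tag{8}$$
$$\|(Q_{i,t}-Q_t)u\|^2/w_t\le(2/T)\,|u|_t^2.\tag{9}$$

To prove (7) and (8), work along an eigenvalue $\lambda$ of $A$ and put $s=w_t\lambda$. The corresponding eigenvalue $Q$ of $Q_t$ satisfies
$$0\le Q\le\frac1{1+s},\qquad1-Q\le\min(1,s)\le\frac{2s}{1+s}.$$
Young's inequality gives $(Qe+u)^2\le(1+s/2)(Q^2e^2+2u^2/s)$. Since $w_tJ_{t+1}$ has eigenvalue $s/(1+s/2)$, the left side of (7), multiplied by $w_t$, is at most
$$\frac{s+s^2}{(1+s)^2}e^2+2u^2=\frac s{1+s}e^2+2u^2.$$
This proves (7). The bound on $1-Q$ gives the first part of (8). The second part follows by summing $J_{t+1}-J_t=\frac{w_t}2J_tJ_{t+1}\succeq\frac{w_t}2J_t^2$.

For (9), let $u_l=(I-\eta A)^lu$ and $r_l=(I-\eta A_i)^lu-u_l$. Then $r_0=0$ and
$$r_{l+1}=(I-\eta A_i)r_l+\eta A_i\big[A_i^{-1}(A-A_i)u_l\big].$$
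In an eigenbasis of $A_i$, each coordinate is a convex combination. Also $(A-A_i)A_i^{-1}(A-A_i)\preceq(b-1)^2A\preceq A/T$. Hence
$$\|r_{l+1}\|^2\le\|r_l\|^2+\eta\|u_l\|_A^2/T.$$
Summing and using $\eta\lambda\sum_{l<\tau_t}(1-\eta\lambda)^{2l}\le\min(1,s)\le2s/(1+s)$ proves (9).

*Step 2: stability.* Suppose $e_{t+1}=\bar Q_te_t+u_t$. Apply (7) with $u=(\bar Q_t-Q_t)e_t+u_t$, and then (9):
$$|e_{t+1}|_{t+1}^2+w_t\|J_te_t\|^2\le(1+8/T)|e_t|_t^2+4\|u_t\|^2/w_t.$$
Since $(1+8/T)^T\le e^8$, it follows that
$$\max_{t\le T}|e_t|_t^2+\sum_{t<T}w_t\|J_te_t\|^2\lesssim|e_0|_0^2+\sum_{t<T}\|u_t\|^2/w_t.\tag{10}$$

*Step 3: clipping.* Applying (8) with $A_i$ in place of $A$ gives
$$\sum_t\|(I-Q_{i,t})\theta_i\|^2/w_t\le8\|\theta_i\|_{A_i}^2\le16\Gamma.\tag{11}$$
By (6), the left side of (10) for $e_t=x_t$ is therefore $\lesssim\Gamma+\Xi$. Now write
$$m_t^i=(I-Q_{i,t})\theta_i-(I-Q_t)x_t+(Q_{i,t}-Q_t)x_t.$$
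Bounding the three terms by (11), (8) and (9) gives $\sum_t\|m_t^i\|^2/w_t\lesssim\Gamma+\Xi$. For $K_1$ large, (3) holds whenever $\Xi\le\Gamma$. By Lemma 2, the complementary event contributes $O(\Gamma/(N\rho))$ to the risk.

*Step 4: risk of the free run.* The recursion (6) is linear, so we treat its three inputs separately.

- By (10), the initial point contributes $O(D^2/w_0)=O(LD^2/\tau_0)$.
- Independence, centering and (11) give $\mathbf E\sum_t\|v_t\|^2/w_t\le16\Gamma/N$. By (10), the data contribute $O(\Gamma/N)$.
- The noise part solves $e_{t+1}=\bar Q_te_t+\xi_t$ with $e_0=0$.

To bound the noise part, let $g_{t+1}=Q_tg_t+\xi_t$ with $g_0=0$, and put $\omega=4B/(N\rho)$. The inequality $2Q^2(1+s)+s\le2(1+s/2)$ shows by induction that $\operatorname{Cov}(g_t)\preceq2\omega J_t^{-1}$. Thus $\mathbf E|g_t|_t^2\le2\omega d$.

The difference $e_t-g_t$ obeys the recursion of Step 2 with $u_t=(\bar Q_t-Q_t)g_t$. By (9), $\mathbf E\sum_t\|u_t\|^2/w_t\le4\omega d$. Hence $\mathbf E|e_T|_T^2\lesssim\omega d\lesssim\Gamma d/(N\rho)$, which proves (i).

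**Part (ii).** Diagonalizing $A_i$ and comparing norms gives
$$\|Q_{i,t}u\|_A\le b\|u\|_A,\qquad\|(I-Q_{i,t})u\|_A\le b\|u\|_A,$$
$$\|Q_{i,t}u\|_A^2\le b\|u\|^2/w_t,\qquad\|(I-Q_{i,t})u\|^2\le\min(\|u\|^2,\ bw_t\|u\|_A^2).$$
Let $z_0=0$, $z_{t+1}=x_{t+1}-\xi_t$ and $\nu_t=\|x_t-z_t\|^2/w_t$. Then $\sum_{t<T}\nu_t\le D^2/w_0+q\Xi$ and
$$\|z_{t+1}\|_A\le b\|z_t\|_A+\sqrt{b\nu_t}+\|v_t\|_A.$$
Unrolling this recursion and using $T\le b^T$, we obtain
$$\max_{t\le T}\|z_t\|_A^2\le b^{O(T)}\Big(D^2/w_0+q\Xi+\sum_t\|v_t\|_A^2\Big).\tag{12}$$

We have $\|v_t\|_A^2\le b^2\Gamma$ and $\|m_t^i\|^2/w_t\le2b\|\theta_i-z_t\|_A^2+2\nu_t$. So (3) holds when $\Xi\le\Gamma/q$, provided $K_1$ is large. Lemma 2 with $a=\Gamma/q$ bounds the contribution of the complementary event by $b^{O(T)}q\Gamma/(N\rho)$.

For the free run, $\|x_T\|_A^2\le2\|z_T\|_A^2+2\Xi$. Taking expectations in (12), with $\mathbf E\|v_t\|_A^2\le b^2\Gamma/N$ and $\mathbf E\Xi=4BdT/(N\rho)$, proves (ii).

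**Corollary 1.** The first choice has $\tau_0\ge H\ge LD^2/\Gamma$, so part (i) applies. For constant $b\ge2$, apply part (ii) with $q=\lceil e^{\sqrt{\ln H}}\rceil$ and $T=1+\lceil\sqrt{\ln H}\rceil$, which also give $\tau_0\ge H$. ∎

### A.5 Proof of Theorem 3

Let $\zeta$ be the law with density $\cos^2(\pi z/2)$ on $[-1,1]$. It is centered, its density is at most $1$, and its Fisher information is $\pi^2$.

We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose $v_j/\beta\sim\zeta$, and the observation has a density that is absolutely continuous in $v_j$, with centered score and Fisher information $I_j$. Then every estimator satisfies
$$\mathbf E(\hat v_j-v_j)^2\ge\big(\mathbf EI_j+\pi^2/\beta^2\big)^{-1}.\tag{13}$$

**The prior.** Take $x_0=0$ and $\beta^2=\mu D^2/\Gamma$. Let all coordinates of $v/\beta,Z_1,\dots,Z_N$ be independent with law $\zeta$. For a diagonal matrix $A\succeq\mu I$, set
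$$\theta=\sqrt{\Gamma/d}\,A^{-1/2}v,\qquad\theta_i=\sqrt{\Gamma/d}\,A^{-1/2}(v+Z_i).\tag{14}$$
Assumption 2 holds for every $v$. In these coordinates the risk is $(\Gamma/d)\,\mathbf E\|\hat v-v\|^2$.

**Part (i).** Put $R=\kappa^{1/(2k)}$, and let $\lambda_t$ be the point of $[\mu,L]$ nearest to $1/w_t$. A closed interval of length $\ln\kappa$ cannot be covered by $k$ open intervals of length $2\ln R$. So some $\lambda^\ast\in[\mu,L]$ differs from every $\lambda_t$ by a factor of at least $R$.

Give $A$ three blocks, each of size at least $\lfloor d/3\rfloor$, with eigenvalues
$$\lambda^\ast,\qquad\max(\mu,\lambda^\ast/R),\qquad\min(L,R\lambda^\ast).$$

*Step 1: another block dominates each update.* Given the earlier transcript, $m_t^i$ equals $G_t(v+Z_i)$ plus a fixed vector. The matrix $G_t$ is diagonal, and on an eigenvalue $\lambda$,
$$G_t^2=\frac{\Gamma\,\phi_t(\lambda)^2}{d\,\lambda},\qquad\phi_t(\lambda)=1-(1-\eta_t\lambda)^{\tau_t}\asymp\min(1,w_t\lambda).$$
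On $[\mu,L]$, this is proportional to $\min(\lambda/\lambda_t,\lambda_t/\lambda)$ up to absolute constants. Let $g_t$ be the value of $G_t$ on the first block. Moving from $\lambda^\ast$ towards $\lambda_t$ by the factor $R$ reaches a block on which $G_t^2\gtrsim Rg_t^2$.

Fix $i$ and put $X_t=\|m_t^i\|^2/g_t^2$. Then $X_t\gtrsim R\|Z-a\|^2$, where $Z$ is the restriction of $Z_i$ to that block and $a$ is determined by $v$ and the transcript.

*Step 2: the server cannot cancel that block.* Let $d'\ge9$ be the size of the block. For deterministic $a$, the volume of a ball gives
$$\Pr(\|Z-a\|\le r)\le\big(r\sqrt{2\pi e/d'}\big)^{d'}.$$
Integrating yields $\mathbf E\|Z-a\|^{-8}\lesssim d^{-4}$.

Let $a'$ be computed from a run in which $Z_i$ is replaced by an independent copy. Then $a'$ is independent of $Z$. Privacy gives $D_2\le2\rho$, so Cauchy–Schwarz yields
$$\mathbf E\|Z-a\|^{-4}\le e^\rho\big(\mathbf E\|Z-a'\|^{-8}\big)^{1/2}\lesssim d^{-2}.\tag{15}$$
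Consequently $\mathbf EX_t^{-2}\lesssim(Rd)^{-2}$.

*Step 3: Fisher information.* Fix a coordinate $j$ in the first block. Reveal all $Z_i$ and all other coordinates of $v$ to the estimator. The transcript density is a product of Gaussians whose means $u_t^i$ are locally Lipschitz in $v_j$. Writing $\partial$ for the derivative in $v_j$ at a fixed transcript, we have
$$\mathbf EI_j=\sum_{i,t}\mathbf E\|\partial u_t^i\|^2/\sigma_t^2.$$
We claim that each client contributes $O(\rho/(Rd))$.

For standard clipping, the Jacobian of the clipping map has norm at most $C_t/\|m_t^i\|$. The contribution is therefore at most $\sum_t(C_t^2/\sigma_t^2)\,\mathbf EX_t^{-1}\lesssim\rho/(Rd)$.

For the rule of Algorithm 1, drop the index $i$ and put $r=\rho/4$, $\ell_t=g_t^2/\sigma_t^2$ and $\Lambda_t=\sum_{s\le t}\ell_s$. Since $|\partial S_t|\le2\sqrt{S_t\Lambda_t}$,
$$\frac{\|\partial u_t\|^2}{\sigma_t^2}\le2c_t^2\ell_t+8r^2\Lambda_t\frac{S_t-S_{t-1}}{S_t^3}\,1\{S_t>r\},$$
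where $S_{-1}=0$. Separating the first term and comparing the others with an integral gives
$$\sum_{t\ge s,\ S_t>r}r^2\,\frac{S_t-S_{t-1}}{S_t^3}\le\frac32c_s^2.$$
After exchanging sums, the contribution is at most $14\sum_t\ell_t\,\mathbf Ec_t^2$. Since $S_t=\sum_{s\le t}\ell_sX_s$, Jensen's inequality gives $\mathbf ES_t^{-2}\lesssim(Rd\Lambda_t)^{-2}$. Thus $\mathbf Ec_t^2\lesssim\min(1,r/(Rd\Lambda_t))^2$, and (2) proves the claim.

We conclude that $\mathbf EI_j\lesssim N\rho/(Rd)$. Summing (13) over the first block shows that the average risk is
$$\gtrsim\Gamma\min\big(Rd/(N\rho),\ \beta^2\big),$$
which proves (i). For constant $\tau\le\kappa$ and $\eta=1/L$, we may instead take $(\lambda^\ast,R)=(L,\tau)$ or $(\mu,\kappa/\tau)$.

**Part (ii).** Use the same blocks with $\lambda^\ast=\mu$ and $R=\sqrt\kappa$. Let $\gamma=\eta/p$, so the third block has eigenvalue $1/\gamma$. Extend the coin sequence indefinitely, and let $\tau_1,\tau_2,\dots$ be the independent geometric lengths of the local phases. Define $\phi_t$ as above.

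Fix the coins and the transcript, and work along an eigenvalue $\lambda$. Suppose the coefficient of $\theta_i$ in $h^i$ before phase $t$ is $\lambda(\Pi_{t-1}-1)$, where $\Pi_0=1$. Its coefficient in the local endpoint is then $\phi_t(\lambda)\Pi_{t-1}$. The control-variate update gives
$$\Pi_t(\lambda)=\prod_{s\le t}\Big(1-\frac{\phi_s(\lambda)}{\gamma\lambda}\Big),$$
and the unclipped message has coefficient $\gamma\lambda(1-\Pi_t(\lambda))$.

Write $\phi_t=\eta\lambda\sum_{l<\tau_t}(1-\eta\lambda)^l$. Since $\Pr(\tau_t>l)=(1-p)^l$,
$$\mathbf E\phi_t^2\le2(\eta\lambda)^2\sum_{l\ge0}\sum_{l'\ge l}(1-\eta\lambda)^l(1-p)^{l'}=2\gamma\lambda\,\mathbf E\phi_t.$$
Each factor of $\Pi_t$ thus has second moment at most $1$, and so $\mathbf E\Pi_t^2\le1$. Consider three conditions on the coins:

- $\tau_1\ge1/p$;
- at most $20pT$ communications occur;
- $\sum_{t\le20pT}(1-\Pi_t(\mu))^2\le1600\,pT$.

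The first has probability at least $1/4$. By Markov's inequality, each of the others fails with probability at most $1/20$. All three therefore hold with probability at least $3/20$.

Fix such coins. The protocol is then $20\rho$-private, so (15) holds with a different constant. Also $\Pi_t(1/\gamma)=(1-p)^{\tau_1+\dots+\tau_t}\le1/e$ for all $t\ge1$. The ratio of $G_t^2$ on the first block to its value on the third is thus $\lesssim\gamma\mu(1-\Pi_t(\mu))^2$. Since $\gamma\mu=\kappa^{-1/2}$, the argument for standard clipping gives
$$\mathbf EI_j\lesssim\frac{NC^2}{\sigma^2d\sqrt\kappa}\sum_{t\le20pT}(1-\Pi_t(\mu))^2\lesssim\frac{N\rho}{d\sqrt\kappa}.$$
Apply (13) as before and average over the coins. ∎

### A.6 Proof of Theorem 4

Each message depends on only one client's private state. The density of the transcript $\mathcal T$ given inputs $U_1,\dots,U_N$ therefore has the form $\prod_iP_i(\mathcal T,U_i)$.

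**An information bound.** Suppose that, given $v$, the $U_i$ are i.i.d. with a score $s(U_i)$ whose covariance is at most $FI$. The score of the transcript is $\sum_i\bar s_i$, where $\bar s_i=\mathbf E[s(U_i)\mid\mathcal T]$. By the product form, the inputs remain independent given $\mathcal T$. Hence, for $i\ne i'$,
$$\mathbf E\langle\bar s_i,\bar s_{i'}\rangle=\mathbf E\langle s(U_i),s(U_{i'})\rangle=0.$$

Let $W(\mathcal T,u)$ be the ratio of the transcript density given $U_i=u$ to its density without that conditioning. For an independent copy $U'$ of $U_i$,
$$\bar s_i=\mathbf E_{U'}\big[s(U')(W(\mathcal T,U')-1)\big].$$
Cauchy–Schwarz in each direction gives $\|\bar s_i\|^2\le F\,\mathbf E_{U'}(W-1)^2$. By privacy and joint convexity of the $\chi^2$-divergence, $\mathbf E(W-1)^2\le e^{2\rho}-1\le7\rho$. So $\sum_jI_j\le7FN\rho$. If $v/\beta\sim\zeta^{\otimes d}$, then (13) and Jensen's inequality give
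$$\mathbf E\|\hat v-v\|^2\ge\frac{d^2}{7FN\rho+\pi^2d/\beta^2}.\tag{16}$$

**Part (i).** Apply (16) to the prior (14), with $A=\mu I$ and $F=\pi^2$.

**Part (ii).** Let $x_0=0$. For a unit vector $u$, give every client
$$A=\mu uu^\top+L(I-uu^\top),\qquad\theta_i=\theta=Du.$$
If $\|x-\theta\|_A^2\le\Gamma/4$, then $\langle x,u\rangle\ge D/2$, and the component of $x$ orthogonal to $u$ has norm at most $D/(2\sqrt\kappa)$. Thus $x/\|x\|$ is within $\kappa^{-1/2}$ of $u$. By Markov's inequality, the output has this property with probability at least $1/2$.

Lifting a maximal packing of the unit ball of $\mathbb R^{d-1}$ to a hemisphere gives at least $(\sqrt\kappa/3)^{d-1}$ unit vectors that are $3\kappa^{-1/2}$-separated. The output identifies $u$ among them with probability at least $1/2$.

By the product form, the KL divergence between the transcripts for $u$ and $u'$ is
$$\sum_i\mathbf E_u\ln\frac{P_i(\mathcal T,u)}{P_i(\mathcal T,u')}.$$
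Each term is the divergence caused by changing one client, so the sum is at most $N\rho$. Fano's inequality gives $N\rho+\ln2\ge\frac{d-1}2\ln(\sqrt\kappa/3)$, and hence $N\rho\gtrsim d\ln\kappa$.

**Part (iii).** Let $x_0=0$ and $2v\sim\zeta^{\otimes d}$. Client $i$ draws a uniform coordinate $j_i$ and a sign $\varepsilon_i$ with mean $v_{j_i}$. Let $r(x)$ be the distance from $x$ to $[-1,1]^d$, and set
$$f_i(x)=\frac\Gamma4\Big(\frac{\|x\|^2}{2d}-\varepsilon_ix_{j_i}+(16T+2)\,r(x)^2\Big).$$
These functions are convex and $10T\Gamma$-smooth.

Since $f(x^\star)\le f(0)=0$, every point of the sublevel set in Assumption 1 satisfies $(16T+2)r^2-(1+r)\le16T$, and hence $r\le1$. On that set, $\|x\|_\infty\le2$ and $|f_i-f|\le\Gamma$. So Assumption 1 holds with $D=2\sqrt d$.

The score covariance is at most $\frac4{3d}I$. Since $N\rho\le d^2$, inequality (16) gives $\mathbf E\|\hat x-v\|^2\ge d/50$.

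The minimizer $x^\star$ is the image of $\bar v=\frac dN\sum_i\varepsilon_ie_{j_i}$ under the proximal map of $d(16T+2)r^2$. This map is nonexpansive and fixes $v$. Hence $\mathbf E\|x^\star-v\|^2\le\mathbf E\|\bar v-v\|^2\le d^2/N$. Strong convexity and $N\ge K_2d$ now give
$$\mathbf E[f(\hat x)-f(x^\star)]\ge\frac\Gamma{8d}\Big(\frac d{100}-\frac{d^2}N\Big)\gtrsim\Gamma.\qquad∎$$
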